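# HOW TO PACK DIRECTED CUTS BY ROUNDING A POTENTIAL

Claude

*Autonomous unpublished manuscript*

In a weakly connected digraph with non-negative integer edge costs, the least cost of an edge set meeting all directed cuts equals the largest size of a family of directed cuts using no edge more often than its cost. A short proof of this weighted Lucchesi–Younger theorem is given. It rests on the observation that the integer combinations of 1 and the indicator functions of a cross-free family form a ring. Separately, a version of Frank's $O(n^5)$ algorithm for the two optima is given a short verification.

## 1. Introduction

The aim of this note is to give a short proof, from first principles, of the weighted form of the theorem of Lucchesi and Younger [7].

Throughout, $G=(V,E)$ is a finite, weakly connected digraph on $n$ vertices, and $d$ is a non-negative cost function on $E$. A *kernel* is a non-empty proper subset $X$ of $V$ which no edge leaves. The edges entering $X$ form the *directed cut*, or *dicut*, $D(X)$, which is non-empty. A *covering* is an edge set meeting every dicut.

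**Theorem A.** *A smallest covering has as many edges as a largest family of pairwise disjoint dicuts has members.*

This is the case $d\equiv1$ of the next result. Call a family of dicuts, with repetitions allowed, *$d$-independent* if each edge $e$ lies in at most $d(e)$ of its members. Let $\nu_d$ be the largest size of such a family, and let $\tau_d$ be the least total cost of a covering.

**Theorem B.** *If $d$ is non-negative and integer valued, then $\tau_d=\nu_d$.*

Two subsets of $V$ *cross* if they intersect, neither contains the other, and their union is not $V$. A family with no crossing pair is *cross-free*. The short proofs I know uncross a family of kernels and then analyse the structure of the resulting cross-free family. Lovász [6], in the proof also presented in [9, Chapter 55], uses a parity argument to select disjoint dicuts from a family covering each edge at most twice. He obtains Theorem A, from which Theorem B follows by subdividing and contracting edges. Edmonds and Giles [1] represent the family on a directed tree and apply total unimodularity and linear programming duality. Frank [3] takes another route, proving Theorem B by an $O(n^5)$ primal-dual algorithm.

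In the present proof the structural analysis disappears. All we use about two non-crossing sets is that the product of their indicator functions is $\chi_X$, $\chi_Y$, $0$ or $\chi_X+\chi_Y-1$. This allows the potential of a fractional packing to be rounded down, and a suitably chosen optimal packing turns out to equal its own rounding. No tree representation, parity argument, unimodularity or duality theorem is needed, and costs are handled directly.

The uncrossing step is that of [1] and [6]. The induction in § 3 is a general principle of Lovász on hypergraphs (see [10] and its references), and rounding a potential is a familiar device in network flows. The contribution here is Lemma (2.2) and its use in (2.3). I know of no earlier proof along these lines.

**The proof of Theorem B is complete in §§ 2–3.** The remaining two sections serve only to recover the running time in [3]. The algorithm there is essentially Frank's, and faster ones are known [4], [8].

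## 2. Packings and potentials

A *potential* is a real function $p$ on $V$. For an edge $uv$, put $\Delta p(uv)=p(v)-p(u)$. If $X$ is a kernel, then $\Delta\chi_X$ is the indicator function of $D(X)$.

A *packing* assigns a real number $y_X\ge0$ to each kernel $X$ so that

$$\Delta p\le d,\qquad\text{where } p=\sum_X y_X\chi_X. \tag{2.1}$$

Thus the dicuts containing an edge $e$ have total weight $\Delta p(e)\le d(e)$. If equality holds, $e$ is *saturated*. The *value* of $y$ is $\sum y_X$. Since dicuts are non-empty, the packings form a compact convex set. Those of maximum value $\nu_d^*$ are called *optimal*. The integer packings are just the $d$-independent families, and every covering meets every dicut, so

$$\nu_d\le\nu_d^*\le\tau_d.$$

(2.2) **Lemma.** *Let $\mathcal F$ be a cross-free family of subsets of $V$. Let $q$ be an integer valued function on $V$ such that $q(v)$ depends only on which members of $\mathcal F$ contain $v$. Then $q$ is an integer combination of $1$ and the functions $\chi_X$ $(X\in\mathcal F)$.*

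**Proof.** For $X,Y\in\mathcal F$, the product $\chi_X\chi_Y$ is $\chi_X$, $\chi_Y$, $0$ or $\chi_X+\chi_Y-1$. Hence the integer combinations in question form a ring. For each $\mathcal S\subseteq\mathcal F$, this ring contains

$$\prod_{X\in\mathcal S}\chi_X\prod_{X\in\mathcal F-\mathcal S}(1-\chi_X),$$

the indicator function of the vertices lying in exactly the members of $\mathcal S$. The function $q$ is an integer combination of these. ∎

(2.3) **Lemma.** *If $d$ is integer valued, then some optimal packing is integer valued. That is, $\nu_d=\nu_d^*$.*

**Proof.** List the kernels in order of non-decreasing size, and let $y$ be the lexicographically greatest optimal packing. Let $p$ be its potential (2.1), and let $\mathcal F=\{X: y_X>0\}$.

The family $\mathcal F$ is cross-free. Indeed, if $X,Y\in\mathcal F$ cross, then $X\cap Y$ and $X\cup Y$ are kernels. Subtract a small $\varepsilon>0$ from $y_X$ and $y_Y$, and add it to $y_{X\cap Y}$ and $y_{X\cup Y}$. This preserves $p$ and the value, but makes $y$ lexicographically greater.

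By (2.2), we can write

$$\lfloor p\rfloor=c+\sum_X z_X\chi_X,$$

where $c$ and the $z_X$ are integers and $z$ vanishes outside $\mathcal F$. On a saturated edge $e$, the difference $\Delta p(e)=d(e)$ is an integer, so $\Delta\lfloor p\rfloor(e)=\Delta p(e)$. Therefore both vectors $y\pm\varepsilon(z-y)$ are packings for small $\varepsilon>0$. Their mean is $y$, so both are optimal. Neither can be lexicographically greater than $y$, and hence $y=z$. ∎

## 3. From packings to coverings

**Proof of Theorem B.** We prove $\tau_d\le\nu_d$ by induction on $\sum_e d(e)$. If $\nu_d=0$, then every dicut contains an edge of cost zero, so $\tau_d=0$.

Let $\nu_d>0$. Some edge $e$ of positive cost is saturated by every optimal packing. Otherwise, an average of optimal packings would saturate no edge of positive cost, and could be multiplied by $1+\varepsilon$.

Obtain $d'$ from $d$ by lowering the cost of $e$ by one. A packing for $d'$ is a packing for $d$ which does not saturate $e$, so it is not optimal for $d$. With (2.3), this gives $\nu_{d'}<\nu_d^*=\nu_d$. By the induction hypothesis,

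$$\tau_d\le\tau_{d'}+1=\nu_{d'}+1\le\nu_d.\qquad ∎$$

The version for real costs follows at once.

**Theorem C.** *For every non-negative real cost function $d$, we have $\tau_d=\nu_d^*$.*

**Proof.** For each positive integer $k$, Theorem B gives $k\nu_d^*\ge\nu_{\lfloor kd\rfloor}=\tau_{\lfloor kd\rfloor}\ge k\tau_d-|E|$. Divide by $k$ and let $k\to\infty$. ∎

## 4. Finding a covering and a packing

Loops lie in no dicut, and among parallel edges only a cheapest one matters. We therefore assume from now on that there are no loops or parallel edges.

**Theorem D** (Frank [3]). *For non-negative real $d$, a minimum cost covering and an optimal packing can be found in $O(n^5)$ arithmetic steps. The packing found is integer valued if $d$ is.*

Call a set function $g(X)=\sum_{v\in X}w(v)$, with $w$ integer valued, *admissible* if $g\ge1$ on all kernels. A kernel $X$ is *tight* if $g(X)=1$. Since $g(X)+g(Y)=g(X\cap Y)+g(X\cup Y)$, we have:

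(4.1) If two tight kernels intersect and do not cover $V$, then their intersection and union are tight.

Write $u\preceq v$, and call $(u,v)$ a *jump*, if every tight kernel containing $u$ contains $v$. Every edge of $G$ is a jump. A potential $p$ is *monotone* if $u\preceq v$ implies $p(u)\le p(v)$.

For an integer vector $x\ge0$ on $E$, put $g_x(X)=\sum_e x(e)\Delta\chi_X(e)$. On kernels this equals $x(D(X))$. So $g_x$ is admissible exactly when the support of $x$ is a covering.

The next two lemmas are forms of standard tools for submodular flows; compare [3] and [5].

(4.2) **Lemma.** *If $g_x$ is admissible and $p$ is monotone for it, then $p=c+\sum y_X\chi_X$, where $c$ is constant and $y\ge0$ is supported on tight kernels. If $p$ is integer valued, so is $y$.*

**Proof.** Write $p$ as a constant plus a positive combination of the indicators of its proper upper level sets. Split each level set into its weak components with respect to jumps. It suffices to treat $\chi_Z$ for one such component $Z$. No jump leaves $Z$.

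Fix $v\notin Z$. The maximal tight kernels missing $v$ cover $Z$, and they are disjoint by (4.1). No jump leaves any of them, so one of them contains the connected set $Z$.

Hence the complements of the minimal tight kernels $X\supseteq Z$ cover $V-Z$. These complements are disjoint by (4.1), so $\chi_Z=1-\sum(1-\chi_X)$, summed over these $X$. ∎

The complements just used are the weak components of $G-Z$. Indeed, no edge joins two of them. Each is connected, because every component of $G-X$ contributes at least 1 to $x(D(X))=1$.

(4.3) **Lemma.** *Let $g$ be admissible, with $s_i\preceq t_i$ for $i=1,\dots,k$ and $s_i\not\preceq t_j$ for $i<j$. Then $g(X)+\sum_i\big(\chi_X(t_i)-\chi_X(s_i)\big)$ is admissible.*

**Proof.** The function $g'(X)=g(X)+\chi_X(t_1)-\chi_X(s_1)$ is admissible, since $s_1\preceq t_1$. By induction on $k$, it suffices to show that, for $j>1$ and any $u$, the relation $u\preceq t_j$ is the same for $g$ and $g'$.

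Take a $g$-tight $Y$ containing $s_1$ but not $t_j$. It contains $t_1$, so it is tight for both functions. Suppose that $X$ contains $u$ but not $t_j$, and is tight for only one of them. Then $X$ contains $s_1$ or $t_1$, so it meets $Y$. By (4.1), $X\cup Y$ is tight for that function, and hence for both, as it contains $s_1$ and $t_1$. It also contains $u$ but not $t_j$. ∎

The algorithm maintains an integer vector $x\ge0$, with $g_x$ admissible, and a potential $p$. An edge $e$ is *bad* if $x(e)>0$ and $\Delta p(e)<d(e)$. We require:

(4.4) (a) $\Delta p\le d$; (b) $p$ is monotone for $g_x$; (c) $x(e)=1$ on bad edges.

Initially $p\equiv0$ and $x$ is the indicator of a spanning tree, so at most $n-1$ edges are bad. When no edge is bad, (4.2) gives a packing $y$ with

$$\sum_X y_X=\sum_X y_X\,x(D(X))=\sum_e x(e)\Delta p(e)=\sum_e x(e)d(e).$$

Then $y$ is optimal, and the support of $x$ is a minimum cost covering.

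(4.5) **Algorithm** (one stage). Choose a bad edge $ab$. Form a digraph $H$ on $V$ with these arcs:

- each jump $(u,v)$ of $g_x$, of length $p(v)-p(u)$;
- a *backward* arc $(v,u)$ for each edge $uv$, of length $d(uv)-\Delta p(uv)$;
- a *forward* arc $(u,v)$ for each edge with $x(uv)>0$, of length $0$.

The lengths are non-negative and $H$ is strongly connected. Let $\delta(v)$ be the distance from $b$ to $v$. Let $P$ be a shortest path from $b$ to $a$ with as few arcs as possible, and close it to a circuit $C$ by the forward arc of $ab$. Put $p'=p-\delta$. Obtain $x'\ge0$ from $x$ by adding 1 for each backward arc of $C$ and subtracting 1 for each forward arc of $C$.

(4.6) **Lemma.** *The function $g_{x'}$ is admissible, the pair $x',p'$ satisfies (4.4), and it has fewer bad edges than $x,p$.*

**Proof.** The increase of $\delta$ along an arc is at most its length, with equality on $P$. For the three kinds of arcs, this says the following.

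- The potential $p'$ is monotone for $g_x$, and takes equal values at the two ends of each jump of $P$.
- We have $\Delta p'\le d$, with equality on the edges whose backward arcs lie on $P$.
- We have $\Delta p'\ge\Delta p$ on the support of $x$.

Thus (a) holds, no edge becomes bad, and (c) holds. The edge $ab$ ceases to be bad, since either its backward arc lies on $P$ or $x'(ab)=0$.

Let $(s_i,t_i)$ be the jumps of $P$. The differences of $\chi_X$ around $C$ sum to zero, so

$$g_{x'}(X)=g_x(X)+\sum_i\big(\chi_X(t_i)-\chi_X(s_i)\big).$$

Number the jumps by decreasing $p'$, breaking ties by their order on $P$. If $i<j$ and $s_i\preceq t_j$, then $p'(s_i)=p'(t_j)$. The jump $(s_i,t_j)$ would then give a shortest path with fewer arcs than $P$. So (4.3) applies, and $g_{x'}$ is admissible.

Finally, write $p'=c+\sum y_X\chi_X$ by (4.2), using $g_x$-tight kernels. In

$$0=p'(t_i)-p'(s_i)=\sum_X y_X\big(\chi_X(t_i)-\chi_X(s_i)\big)$$

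every term is non-negative, and hence zero. The kernels with $y_X>0$ therefore remain tight for $g_{x'}$, which proves (b). ∎

## 5. Complexity

To test whether $u\preceq v$ for distinct $u,v$, give each edge $e$ capacity 2 and its reverse capacity $x(e)$. The capacity leaving a non-empty proper set $X$ is $x(D(X))$ if $X$ is a kernel, and at least 2 otherwise. By the max-flow min-cut theorem [2], $u\preceq v$ exactly when two units of flow can be sent from $u$ to $v$. Two augmenting path searches decide this in $O(n^2)$ steps.

Hence $H$ is built in $O(n^4)$ steps. The Bellman–Ford method finds $\delta$ and $P$ in $O(n^3)$ steps. By (4.6) there are at most $n-1$ stages, so together they take $O(n^5)$ steps.

The final decomposition (4.2) involves fewer than $n^2$ sets $Z$. For each of them, the components of $G-Z$ are found in $O(n^2)$ steps. If $d$ is integer valued, then so are $p$ and $y$. This proves Theorem D. ∎

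## References

[1] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Annals of Discrete Math.* **1** (1977) 185–204.

[2] L. R. Ford, Jr. and D. R. Fulkerson, *Flows in Networks*, Princeton Univ. Press, 1962.

[3] A. Frank, How to make a digraph strongly connected, *Combinatorica* **1** (1981) 145–153.

[4] H. N. Gabow, Centroids, representations, and submodular flows, *J. Algorithms* **18** (1995) 586–628.

[5] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[6] L. Lovász, On two minimax theorems in graph, *J. Combinatorial Theory* (B) **21** (1976) 96–103.

[7] C. L. Lucchesi and D. H. Younger, A minimax theorem for directed graphs, *J. London Math. Soc.* (2) **17** (1978) 369–374.

[8] C. Nalam and T. Saranurak, Finding small dijoins in transitive closure time, *FSTTCS 2025*, LIPIcs **360**, Article 46.

[9] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

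[10] A. Schrijver and P. D. Seymour, Solution of two fractional packing problems of Lovász, *Discrete Math.* **26** (1979) 177–184.
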